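\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill\rule{6pt}{6pt}}

\begin{document}

\title{When Adaptation Stays Useless Under Noise Perturbations in Additive Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adapting inputs to past outputs does not enlarge the capacity region of the modulo-$q$ additive two-way channel when the two noise processes are independent. When one noise helps to predict the other, one expects at least a small gain. We show that the gain is exactly zero under an explicit weak-dependence condition on the stationary ergodic noise pair. For Markov noise of a fixed order with positive transition probabilities, we determine which independent pairs keep adaptation useless under every sufficiently small perturbation of the joint kernel: those for which neither direction has two indistinguishable input letters. For prime $q$, this means that both one-way capacities are positive. For noise that is memoryless after a relative shift of one time step, we find a single-letter capacity region at every strength of dependence; it need not be a rectangle. The corresponding uselessness result for the multiple access/degraded broadcast channel is not stable. With binary alphabets and a noiseless uplink, arbitrarily weak memory in the downlink noise can make adaptation useful.
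\end{abstract}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon}, each terminal may choose its next input after seeing its own past outputs. No single-letter description of the capacity region is known in general. Most solved cases are those in which this freedom, called adaptation, turns out to be useless. They include the Gaussian channel \cite{Han}, several deterministic networks \cite{Cheng}, and injective semi-deterministic channels \cite{Seo}.

Song, Alajaji and Linder \cite{Song} added two channels with memory to this list. The first is the modulo-additive two-user two-way channel (2TWC) with independent stationary ergodic noises, a two-way counterpart of the feedback theorem in \cite{Alajaji}. The second is an additive multiple access/degraded broadcast channel (MA/DBC) whose downlink noises are memoryless. For the 2TWC, they noted that dependence is harmless when the noise pair is memoryless, and that adaptation helps when one noise is a delayed copy of the other. Weng, Song, Alajaji and Linder \cite{Weng} later gave an outer bound for general dependent noise. It meets the non-adaptive region only when the past of each noise is of no further help in predicting the other. Among positive Markov kernels of a given order, this is a set of measure zero. To our knowledge, no uselessness result was available outside this set.

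This paper asks whether the two conclusions of \cite{Song} survive a small change in the law of the noise. For the 2TWC they do, apart from degenerate cases. Theorem~\ref{th:weak} gives an explicit sufficient condition with no Markov assumption. Theorem~\ref{th:sharp}, the main result, treats the positive Markov kernels at which the known bounds meet. It gives a necessary and sufficient condition for adaptation to be useless on a whole neighborhood of such a kernel, among kernels of the same order. Both rest on a new converse. A sender that reacts to its observations makes its input harder for the receiver to predict. We bound the benefit of reacting from above, and its cost from below, by multiples of the same measure of unpredictability. Under weak dependence the cost is the larger. Theorem~\ref{th:lag} finds the exact point at which adaptation starts to help, and the capacity region beyond it, for noise that is memoryless after a one-step shift. For the MA/DBC the answer is negative: Theorem~\ref{th:bc} gives binary channels with a noiseless uplink in which arbitrarily weak downlink memory yields a gain.

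Two works on one-way channels are close to ours. Erez and Zamir \cite{Erez} showed that an encoder with causal access to a memoryless state should subtract a minimum-entropy prediction of the additive noise. Their formula already allows weak side information to give zero gain, and they extended it to states with memory when the best predictor does not depend on the state probabilities. We use their prediction scheme. In our setting, however, the noises can drive each other, and the side information is mixed with the other user's input, which may carry feedback. Zhang, Chen and Wang \cite{Zhang} recently proved that feedback is useless for channels whose state is the previous output, provided they are near a memoryless channel satisfying a surjectivity condition. Their method is to simulate the optimal feedback output without feedback.

On the broadcast side, feedback is useless for memoryless physically degraded channels \cite{ElGamal}, and it helps for many channels that are not physically degraded \cite{Wu}. Our example is physically degraded. Its code switches a codeword off in the worse noise state, a device used for cost-constrained channels in \cite{Whalen}.

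Section~\ref{sec:model} gives the models. Sections~\ref{sec:weak}--\ref{sec:lag} treat the 2TWC, Section~\ref{sec:bc} treats the MA/DBC, and Section~\ref{sec:end} lists what remains open.

\section{Channel Models}\label{sec:model}

All channel symbols lie in $\Zq$, $q\ge2$, and are added modulo $q$. Logarithms are natural and $\bar H$ denotes entropy rate. We write $\|\mu-\nu\|$ for total variation distance, so Pinsker's inequality reads $D(\mu\|\nu)\ge2\|\mu-\nu\|^2$. Messages are uniform, mutually independent, and independent of the noise.

\subsection{2TWC with Dependent Noise}

User $j\in\{1,2\}$ receives $Y_{j,i}=X_{1,i}+X_{2,i}+Z_{j,i}$ at time $i$. The pair process $Z_i=(Z_{1,i},Z_{2,i})$ is stationary and ergodic, and its components may be dependent. Each user can subtract its own input, so we work with the equivalent outputs
\[
\tilde Y_{1,i}=X_{2,i}+Z_{1,i},\qquad \tilde Y_{2,i}=X_{1,i}+Z_{2,i}.
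\]

\begin{definition}
In a code of length $n$, user $j$ has a message $W_j$, sends $X_{j,i}=f_{j,i}(W_j,\tilde Y_j^{i-1})$, and estimates the other message from $(W_j,\tilde Y_j^n)$. The code is \emph{non-adaptive} if $X_j^n$ depends only on $W_j$. The capacity region $\mathcal C$ is the closed convex hull of the rate pairs achievable with vanishing average error probability. Adaptation is \emph{useless} if non-adaptive codes give the same region.
\end{definition}

As recalled in Section~\ref{sec:weak}, the non-adaptive region is the rectangle
\[
\mathcal R=[0,\log q-\bar H(Z_2)]\times[0,\log q-\bar H(Z_1)].
\]
For this channel, the outer bound of \cite{Weng} is
\begin{equation}\label{eq:outer}
R_1\le\log q-\underline H_2,\qquad R_2\le\log q-\underline H_1,\qquad\text{where }\underline H_j=\lim_{i\to\infty}H(Z_{j,i}|Z_1^{i-1},Z_2^{i-1}).
\end{equation}

The next two quantities measure how strongly one noise affects the future of the other, and how easily a shift of the noise is detected. Only conditioning events of positive probability are considered.

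\begin{definition}
Let $\mu^{i,n}_{a,b}$ be the law of $(Z_{2,i},\dots,Z_{2,n})$ given $Z_1^{i-1}=a$ and $Z_2^{i-1}=b$. Put
\[
\kappa_2(i)=\sup_{n\ge i}\ \max_{a,a',b}D(\mu^{i,n}_{a,b}\|\mu^{i,n}_{a',b}),\qquad
\sigma_2(i)=\min_{b}\ \min_{k\ne0}\big\|P_{Z_{2,i}|Z_2^{i-1}=b}-P_{Z_{2,i}+k|Z_2^{i-1}=b}\big\|.
\]
Define $\kappa_1(i)$ and $\sigma_1(i)$ by exchanging the two noises.
\end{definition}

For $m\ge1$, let $\mathcal P_m$ be the set of strictly positive order-$m$ Markov kernels $P(a,b|\mathbf a,\mathbf b)$ for the noise pair, with the Euclidean topology. Here $\mathbf a,\mathbf b\in\Zq^m$ are the last $m$ letters of $Z_1$ and $Z_2$. Each such kernel defines a unique stationary process, which is ergodic.

\begin{definition}
A kernel $P\in\mathcal P_m$ is \emph{uncoupled} if its marginals have the form
\[
\sum_bP(a,b|\mathbf a,\mathbf b)=Q_1(a|\mathbf a),\qquad\sum_aP(a,b|\mathbf a,\mathbf b)=Q_2(b|\mathbf b).
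\]
A letter $k\ne0$ is \emph{invisible} for $Q_j$ if $Q_j$, viewed as a function of $m+1$ letters, is unchanged whenever $k$ is added to any one of them.
\end{definition}

Uncoupled kernels are those with no Granger causality \cite{Granger} in either direction. They include independent noises and memoryless noise pairs. A letter $k$ is invisible exactly when adding it at one time leaves the law of the noise unchanged, so that the inputs $0$ and $k$ are indistinguishable.

\subsection{MA/DBC with Downlink Memory}

Users 1 and 2 send $W_{13}$ and $W_{23}$ to user 3 (the uplink). User 3 sends them $W_{31}$ and $W_{32}$, respectively (the downlink). After each user subtracts its own input, the channel of \cite{Song} is
\[
\tilde Y_{1,i}=X_{3,i}+Z_{1,i},\qquad\tilde Y_{2,i}=\tilde Y_{1,i}+Z_{2,i},\qquad\tilde Y_{3,i}=X_{1,i}+X_{2,i}+Z_{3,i}.
\]
The three noise processes are independent, and codes and regions are defined as above. By \cite[Theorem 2]{Song}, adaptation is useless if $Z_1$ and $Z_2$ are memoryless and $Z_3$ is stationary and ergodic. We will let $Z_1$ have memory.

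\section{Capacity Region of the 2TWC with Weakly Dependent Noise}\label{sec:weak}

\begin{theorem}\label{th:weak}
Suppose the noise pair is stationary and ergodic, and that
\[
\kappa_j(i)\le\sigma_j(i)^2/8
\]
for $j=1,2$ and all but finitely many $i$. Then $\mathcal C=\mathcal R$.
\end{theorem}

\subsection{Achievability}

As in \cite{Song}, use a one-way code in each direction. The error probability at user $j$ depends only on the law of $Z_j$, and the corresponding one-way capacity is $\log q-\bar H(Z_j)$ \cite{Alajaji}. Hence $\mathcal R$ is achievable without adaptation, whatever the dependence between the noises. \done

\subsection{Converse}

Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_1\le I(W_1;\tilde Y_2^n|W_2)+o(n)\le n\log q-H(\tilde Y_2^n|W_1,W_2)+o(n).
\end{equation}
For a non-adaptive code the last entropy is $H(Z_2^n)$. By symmetry, such codes achieve exactly $\mathcal R$.

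For a general code, fix the values of both messages and write
\[
A=Z_1,\quad B=Z_2,\quad X=X_1,\quad V=\tilde Y_1,\quad Y=\tilde Y_2.
\]
Then $Y_i=X_i+B_i$, the input $X_i$ is a function of $V^{i-1}$, and $V_i-A_i$ is a function of $Y^{i-1}$. By induction, $(V^i,Y^i)$ and $(A^i,B^i)$ determine each other. By \eqref{eq:fano} and symmetry, it suffices to prove
\begin{equation}\label{eq:goal}
H(Y^n)\ge H(B^n)-c,
\end{equation}
where $c$ does not depend on $n$, the code or the messages.

\begin{lemma}\label{le:pair}
Let $\mu_s$ be the law of $T$ given $S=s$, and let $S'$ be an independent copy of $S$. Then
\[
\tfrac12\E\|\mu_S-\mu_{S'}\|^2\le I(S;T)\le\E D(\mu_S\|\mu_{S'}).
\]
\end{lemma}
\begin{IEEEproof}
With $\bar\mu=\E\mu_S$, we have $I(S;T)=\E D(\mu_S\|\bar\mu)$. Convexity gives the upper bound. The lower bound follows from Pinsker's inequality and $\E\|\mu_S-\mu_{S'}\|^2\le4\E\|\mu_S-\bar\mu\|^2$.
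\end{IEEEproof}

Let $d(S|T)$ be the probability that two copies of $S$, conditionally independent given $T$, differ. Let $e(S|T)$ be the least error probability in guessing $S$ from $T$. Every distribution $p$ satisfies $p_{\max}^2\le\sum_sp(s)^2\le p_{\max}$, so
\begin{equation}\label{eq:de}
e(S|T)\le d(S|T)\le2e(S|T).
\end{equation}
Put $F_i=(X^{i-1},Y^{i-1})$, which is equivalent to $(X^{i-1},B^{i-1})$, and define
\[
\delta_i=d(X_i|F_i),\qquad J_i=I(X^i;Y_i|Y^{i-1}),\qquad\Lambda_i=I(X_i;B_i^n|F_i).
\]
These are the unpredictability, the cost and the benefit mentioned in the introduction.

\begin{lemma}\label{le:id}
We have
\[
H(Y^n)-H(B^n)=\sum_{i=1}^n(J_i-\Lambda_i).
\]
Moreover, $\Lambda_i\le\log q$, and $\Lambda_i\le\kappa_2(i)\delta_i$ whenever $\kappa_2(i)$ is finite.
\end{lemma}
\begin{IEEEproof}
Let $\Sigma=\sum_iH(B_i|X^i,B^{i-1})=\sum_iH(Y_i|X^i,Y^{i-1})$. Then $\sum_iJ_i=H(Y^n)-\Sigma$. The usual rearrangement of directed information \cite{Massey,Kim} gives
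\[
\sum_i\Lambda_i=\sum_iH(X_i|X^{i-1},B^{i-1})-H(X^n|B^n)=H(X^n,B^n)-\Sigma-H(X^n|B^n)=H(B^n)-\Sigma.
\]
This proves the identity, and $\Lambda_i\le H(X_i)\le\log q$.

Now fix a value of $F_i$, and with it $B^{i-1}=b$. The pair $(F_i,X_i)$ is a function of $(A^{i-1},B^{i-1})$. Hence, for each $x$, the law of $B_i^n$ given also $X_i=x$ is a mixture over $a$ of the laws $\mu^{i,n}_{a,b}$. By joint convexity, the divergence between any two such mixtures is at most $\kappa_2(i)$. Apply the upper bound of Lemma~\ref{le:pair}, in which pairs with $x=x'$ contribute zero, and average over $F_i$.
\end{IEEEproof}

Consider a time $i$ at which $\kappa=\kappa_2(i)$ and $\sigma=\sigma_2(i)$ satisfy $\kappa\le\sigma^2/8$, and fix $F_i$ as above. Let $\mu_x$ be the law of $B_i$ given also $X_i=x$. Let $\mu$ be its law given only $B^{i-1}=b$. Both are mixtures of the laws $\mu^{i,i}_{a,b}$, so $\|\mu_x-\mu\|\le\sqrt{\kappa/2}$. For $x\ne x'$, the two conditional laws of $Y_i=X_i+B_i$ are therefore at distance at least
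\[
\sigma-2\sqrt{\kappa/2}\ge\sqrt{2\kappa}.
\]
Lemmas~\ref{le:pair} and~\ref{le:id} give
\[
J_i\ge I(X_i;Y_i|F_i)\ge\kappa\delta_i\ge\Lambda_i.
\]
At each of the finitely many remaining times, $J_i-\Lambda_i\ge-\log q$. This proves \eqref{eq:goal}. \done

\begin{remark}
Independent noises and memoryless noise pairs have $\kappa_j(i)=0$. Theorem~\ref{th:weak} therefore contains Theorem~1 and Remark~2 of \cite{Song}.
\end{remark}

\begin{remark}
The condition permits substantial dependence. Let $q=2$, and let the two noise bits be conditionally independent given the past, with
\[
\Pr\{Z_{j,i}=1|Z_1^{i-1},Z_2^{i-1}\}=0.1\,(1+Z_{3-j,i-1})
\]
in real arithmetic. An error in either direction doubles the next error probability in the other. For $i\ge2$ we have $\sigma_j(i)\ge0.6$. By data processing, $\kappa_j(i)$ is at most the larger of the two divergences between Bernoulli$(0.1)$ and Bernoulli$(0.2)$. This is below $0.0445$, while $0.6^2/8=0.045$. So adaptation is useless.
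\end{remark}

\section{Capacity Region of the 2TWC Near Uncoupled Markov Noise}\label{sec:sharp}

\begin{theorem}\label{th:sharp}
Let $P_0\in\mathcal P_m$ be uncoupled, with marginals $Q_1$ and $Q_2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal C=\mathcal R$ for every kernel in some neighborhood of $P_0$ in $\mathcal P_m$.
\item[(b)] Neither $Q_1$ nor $Q_2$ has an invisible letter.
\end{enumerate}
If $q$ is prime, they hold if and only if both one-way capacities under $P_0$ are positive.
\end{theorem}

For prime $q$, an invisible letter generates $\Zq$. It therefore exists exactly when $Q_j$ is uniform, which is exactly when $\bar H(Z_j)=\log q$. So only the equivalence needs proof. We first achieve rates outside $\mathcal R$ when (b) fails, and then prove a converse when it holds. As before, $A=Z_1$ and $B=Z_2$.

\subsection{Achievability}

\begin{lemma}\label{le:gap}
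For $P\in\mathcal P_m$, we have $\bar H(Z_2)>\underline H_2$ if and only if $\sum_aP(a,b|\mathbf a,\mathbf b)$ depends on $\mathbf a$.
\end{lemma}
\begin{IEEEproof}
The difference is $\lim_iI(B_i;A^{i-1}|B^{i-1})$, which vanishes if there is no such dependence. Suppose instead that the marginals at $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b)$ are at distance $\eta>0$. Let $\lambda$ be the least entry of $P$, and let $i>m$. The event $B_{i-m}^{i-1}=\mathbf b$ has probability at least $\lambda^m$. Given any value of $B^{i-1}$, so does each value of $A_{i-m}^{i-1}$. By Lemma~\ref{le:pair}, the mutual information is at least $\lambda^{3m}\eta^2$.
\end{IEEEproof}

Suppose, without loss of generality, that $k$ is invisible for $Q_2$. Let $\mathcal N$ be the subgroup generated by $k$, and let $\mathcal T$ contain one element of each coset of $\mathcal N$. For $0<\epsilon<1$, put
\[
w(b)=1-\epsilon+\epsilon|\mathcal N|\,\mathbf 1\{b\in\mathcal T\},\qquad t(a)=k\,\mathbf 1\{a=0\},
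\]
and define
\[
P_\epsilon(a,b|\mathbf a,\mathbf b)=P_0(a,b|\mathbf a,\mathbf b)\,w(b-t(a_*)),
\]
where $a_*$ is the most recent letter of $\mathbf a$. On each coset, $w$ has average one and $Q_2(\cdot|\mathbf b)$ is constant. Hence $P_\epsilon\in\mathcal P_m$, and $P_\epsilon\to P_0$ as $\epsilon\to0$.

Under $P_\epsilon$, consider the stationary ergodic process $\hat B_i=B_i-t(A_{i-1})$. Since $k$ is invisible, the probability that $\hat B_i=b$, given the whole past of both noises, is $Q_2(b|\hat B_{i-m}^{i-1})w(b)$. This depends only on the past of $\hat B$, so $\bar H(\hat B)=\underline H_2$.

Let user 2 send zeros, so that user 1 observes $A$. From time 2 on, user 1 subtracts $t(A_{i-1})$ from the symbols of a one-way code for the noise $\hat B$. This achieves every $R_1<\log q-\underline H_2$. The second marginal of $P_\epsilon$ is $Q_2(b|\mathbf b)w(b-t(a_*))$, which depends on $a_*$. Lemma~\ref{le:gap} gives $\underline H_2<\bar H(Z_2)$. Thus $\mathcal C\ne\mathcal R$ for every $P_\epsilon$, and (a) fails. \done

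\subsection{Converse}

Assume (b) and write $Q=Q_2$. Theorem~\ref{th:weak} is not enough here, because some or all of the laws $Q(\cdot|\mathbf b)$ may be invariant under a nonzero shift. An unpredictable input may then show only in some noise states, or only in later outputs. The following lemma bounds the delay.

View $Q$ as a function on $\Zq^{m+1}$, with its arguments in time order. Let $\Gamma\subseteq\Zq^{m+1}$ be the group of translations that leave it unchanged.

\begin{lemma}\label{le:alg}
There is an integer $L\ge1$ with the following property. If $k_{-m}=\dots=k_{-1}=0$ and $(k_{j-m},\dots,k_j)\in\Gamma$ for $0\le j\le L$, then $k_0=0$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal I$ be the set of power series $\sum_{j\ge0}k_j\xi^j\in\Zq[[\xi]]$ whose windows $(k_{j-m},\dots,k_j)$ all lie in $\Gamma$, where $k_j=0$ for $j<0$. This set is closed under addition and under multiplication by $\xi$. Each window involves only finitely many coefficients, so $\mathcal I$ is an ideal.

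If no such $L$ exists, K\"onig's lemma gives a nonzero element of $\mathcal I$. Some integer multiple of it has prime additive order $\ell$. That multiple has the form $(q/\ell)\xi^ru(\xi)$ with $u(0)\not\equiv0\pmod\ell$. Multiplying by a lift of the inverse of $u$ in $\mathbb Z_\ell[[\xi]]$ shows that $(q/\ell)\xi^r\in\mathcal I$. The windows of this series show that $q/\ell$ is invisible, contradicting (b).
\end{IEEEproof}

Let $\lambda$ be half the least entry of $P_0$. Let $\Delta$ be the least nonzero distance between two of the finitely many laws $Q(\cdot-k|\mathbf b)$. It exists because $Q$ is not uniform. We consider only kernels $P$ so close to $P_0$ that
\begin{equation}\label{eq:nbhd}
\min P\ge\lambda,\qquad\Big\|\sum_aP(a,\cdot|\mathbf a,\mathbf b)-Q(\cdot|\mathbf b)\Big\|\le\frac\Delta4\quad\text{for all }\mathbf a,\mathbf b.
\end{equation}
Fix a code and both messages, and use the notation of Section~\ref{sec:weak}. We prove \eqref{eq:goal} in three steps.

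Given its past, $(V_i,Y_i)$ is a known shift of $(A_i,B_i)$. It therefore takes each value with probability at least $\lambda$. For $r\le t$, this gives $p(v^t,y^t)\ge\lambda^{t-r}p(v^r,y^r)\ge\lambda^{t-r}p(v^t,y^r)$, that is,
\begin{equation}\label{eq:pos}
\Pr\{Y_{r+1}^t=u\,|\,V^t,Y^r\}\ge\lambda^{t-r}\qquad\text{for every }u.
\end{equation}

\emph{Step 1: The cost controls the input windows modulo $\Gamma$.} For $j>m$, let $S_j$ be the coset of $X_{j-m}^j$ modulo $\Gamma$. We claim that
\begin{equation}\label{eq:step1}
J_j\ge\tfrac18\Delta^2\lambda^{2m}\,e(S_j|Y^{j-1}).
\end{equation}
Write $p(x,y,u)$ for the joint law of $(X^j,Y^{j-m-1},Y_{j-m}^{j-1})$. These variables are functions of the noise before time $j$, and they determine $B_{j-m}^{j-1}$. By \eqref{eq:nbhd}, the law $\mu_{x,y,u}$ of $Y_j$ given them is within $\Delta/4$ of
\[
\nu_{x,u}=Q(\cdot-x_j\,|\,u-x_{j-m}^{j-1}).
\]
Write $x\not\sim x'$ if $x$ and $x'$ give different values of $S_j$. In that case, the definition of $\Gamma$ provides a word $u=u(x,x')$ with $\nu_{x,u}\ne\nu_{x',u}$. For this word, $\|\mu_{x,y,u}-\mu_{x',y,u}\|\ge\Delta/2$.

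Since $X^j$ is a function of $V^{j-1}$, \eqref{eq:pos} gives $p(x,y,u)\ge\lambda^mp(x,y)$. Also $p(y,u)\le p(y)$. Apply Lemma~\ref{le:pair} and keep only the terms with $x\not\sim x'$ and $u=u(x,x')$:
\begin{align*}
J_j&\ge\frac12\sum_{y,u,x,x'}\frac{p(x,y,u)\,p(x',y,u)}{p(y,u)}\,\|\mu_{x,y,u}-\mu_{x',y,u}\|^2\\
&\ge\frac{\Delta^2\lambda^{2m}}8\sum_y\sum_{x\not\sim x'}\frac{p(x,y)\,p(x',y)}{p(y)}
=\frac{\Delta^2\lambda^{2m}}8\,d(S_j|Y^{j-m-1}).
\end{align*}
Now \eqref{eq:step1} follows from \eqref{eq:de} and $e(S_j|Y^{j-m-1})\ge e(S_j|Y^{j-1})$.

\emph{Step 2: The windows control the input.} Let $m<i\le n-L$. Applying Lemma~\ref{le:alg} to the difference of two input sequences shows that $X_i$ is a function of $(X_{i-m}^{i-1},S_i,\dots,S_{i+L})$. Extend this function arbitrarily to all arguments, and replace each $S_j$ by its best guess from $Y^{j-1}$. The result is an estimate $g(F_i,Y_i^{i+L-1})$ of $X_i$, with error probability at most $\sum_{j=i}^{i+L}e(S_j|Y^{j-1})$.

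We now remove the dependence on later outputs by setting them to zero. The event $\{g(F_i,\mathbf 0)\ne X_i\}$ is determined by $(V^{i-1},Y^{i-1})$. Given this event, \eqref{eq:pos} shows that $Y_i^{i+L-1}=\mathbf 0$ with probability at least $\lambda^L$, and then the original estimate is wrong. Therefore
\[
\lambda^Le(X_i|F_i)\le\lambda^L\Pr\{g(F_i,\mathbf 0)\ne X_i\}\le\sum_{j=i}^{i+L}e(S_j|Y^{j-1}).
\]
Summing over $i$ and using \eqref{eq:de} and \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\sum_{i=m+1}^{n-L}\delta_i\le K\sum_{j=1}^nJ_j,\qquad K=\frac{16(L+1)}{\Delta^2\lambda^{L+2m}}.
\end{equation}
The constant $K$ depends only on $P_0$.

\emph{Step 3: The benefit per unit of unpredictability is small.} We use a Doeblin-type contraction argument. For a state $s=(\mathbf a,\mathbf b)$, let $\phi_t(z|s)$ be the probability under $P$ that the next $t$ letters of $B$ form the word $z$. Let $r_t$ be the largest ratio $\phi_t(z|s)/\phi_t(z|s')$, over all $z$ and all states $s,s'$ with the same second component. Then $r_0=1$, and summing over the last letter shows that $r_t$ is nondecreasing.

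The number $\rho=r_m$ is a continuous function of $P$. It equals one at $P_0$, where $\phi_m$ is a product of values of $Q$. Conditioning on the state after $m$ steps gives
\[
\phi_{m+t}(\mathbf b',z|s)=\phi_m(\mathbf b'|s)\sum_{\mathbf a'}\Pr\{\mathbf a'|s,\mathbf b'\}\,\phi_t(z|\mathbf a',\mathbf b').
\]
Every weight $\Pr\{\mathbf a'|s,\mathbf b'\}$ is at least $\theta=\lambda^m$. Let $\underline\phi=\min_{\mathbf a'}\phi_t(z|\mathbf a',\mathbf b')$. For every $s$, the sum lies between $\underline\phi$ and $(\theta+(1-\theta)r_t)\underline\phi$. Hence
\[
r_{m+t}\le\rho\,(\theta+(1-\theta)r_t).
\]
Near $P_0$ we have $\rho(1-\theta)<1$. Induction along multiples of $m$, together with monotonicity, then gives
\[
r_t\le r^*=\frac{\rho\theta}{1-\rho(1-\theta)}\qquad\text{for all }t.
\]
Consequently $\kappa_2(i)\le\log r^*$ for every $i>m$, and $r^*\to1$ as $P\to P_0$.

Shrink the neighborhood until $K\log r^*\le1$. Lemma~\ref{le:id} and \eqref{eq:step2} yield
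\[
H(Y^n)-H(B^n)\ge(1-K\log r^*)\sum_{j=1}^nJ_j-(m+L)\log q\ge-(m+L)\log q.
\]
This is \eqref{eq:goal}. The same argument with $Q_1$ bounds $R_2$, and (a) follows. \done

\begin{remark}
By Lemma~\ref{le:gap}, the outer bound \eqref{eq:outer} equals $\mathcal R$ exactly for the uncoupled kernels, which lie in a proper affine subspace. Thus \eqref{eq:outer} is strictly larger than $\mathcal C$ for almost every kernel in the neighborhoods given by Theorem~\ref{th:sharp}.
\end{remark}

\begin{remark}
For composite $q$, positive capacity does not suffice. Memoryless noise on $\mathbb Z_4$ with law $(0.4,0.1,0.4,0.1)$ gives positive capacity, but the letter $2$ is invisible.
\end{remark}

\section{Capacity Region of the 2TWC with Dependence at Lag One}\label{sec:lag}

\begin{theorem}\label{th:lag}
Suppose the pairs $(Z_{1,i},Z_{2,i+1})$, $i\in\mathbb Z$, are independent copies of an arbitrary pair $(A,B)$. Then $\mathcal C$ is the convex hull of the nonnegative rate pairs satisfying
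\begin{align}
R_1&\le\log q-H(B+t(X+A)\,|\,X),\label{eq:lag1}\\
R_2&\le H(X+A)-H(A),\label{eq:lag2}
\end{align}
for some map $t:\Zq\to\Zq$ and some $\Zq$-valued $X$ independent of $(A,B)$. In particular, adaptation is useless if and only if $H(B+t(A))\ge H(B)$ for every $t$.
\end{theorem}

\subsection{Achievability}

User 2 employs a random codebook with independent letters distributed as $X$. User 1 can decode it at any rate below the bound in \eqref{eq:lag2}. User 1 draws a codebook with independent uniform letters $U_i$. Following the prediction idea of \cite{Erez}, it sends $X_{1,i+1}=U_{i+1}+t(\tilde Y_{1,i})$. User 2 then holds
\[
\big(X_{2,i},\ U_{i+1}+Z_{2,i+1}+t(X_{2,i}+Z_{1,i})\big).
\]
Averaged over the codebook of user 2, this is the output of a memoryless channel with input $U_{i+1}$. Its mutual information is the bound in \eqref{eq:lag1}. Below these bounds, the sum of the two averaged error probabilities tends to zero, so good deterministic codes exist. \done

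\subsection{Converse}

Let $T_i=(W_1,\tilde Y_1^{i-1})$ and $G_i=(W_1,W_2,Z_1^{i-1},Z_2^i)$. The variable $G_i$ determines $T_i$, $X_{2,i}$ and $\tilde Y_2^i$, and it is independent of $(Z_{1,i},Z_{2,i+1})$. Therefore, for $i<n$,
\begin{align*}
H(\tilde Y_{2,i+1}|W_1,W_2,\tilde Y_2^i)&\ge H(\tilde Y_{2,i+1}|G_i)
=H\big(Z_{2,i+1}+f_{1,i+1}(T_i,X_{2,i}+Z_{1,i})\,\big|\,T_i,X_{2,i}\big),\\
I(W_2;\tilde Y_{1,i}|T_i)&\le H(\tilde Y_{1,i}|T_i)-H(\tilde Y_{1,i}|G_i)=H(X_{2,i}+Z_{1,i}|T_i)-H(A).
\end{align*}
For each value $v$ of $T_i$, take $t=f_{1,i+1}(v,\cdot)$ and let $X$ have the law of $X_{2,i}$ given $T_i=v$. The two right-hand sides are then averages over $v$ of $H(B+t(X+A)|X)$ and $H(X+A)-H(A)$, with the same weights.

Sum over $i$ and use \eqref{eq:fano} together with $nR_2\le\sum_iI(W_2;\tilde Y_{1,i}|T_i)+o(n)$. It follows that the rate pair is within $o(1)$ of the stated convex hull. That hull is closed, since the set of pairs $(P_X,t)$ is compact.

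For the last assertion, suppose $H(B+t(A))\ge H(B)$ for every $t$. Applying this to each map $t(x+\cdot)$ shows that \eqref{eq:lag1} never exceeds $\log q-H(B)$, so $\mathcal C=\mathcal R$. If some $t$ violates the inequality, then $X=0$ gives a point outside $\mathcal R$. \done

\begin{remark}
The two directions can compete. Let $q=3$, let $A$ be nonuniform with full support, and let $B=\mathbf 1\{A=0\}$. Both $(\log3,0)$ and $(0,\log3-H(A))$ belong to $\mathcal C$. To have $R_1=\log3$, the function $y\mapsto\mathbf 1\{y=x\}+t(y)$ must be constant for every $x$ in the support of $X$. This is possible for at most one $x$, which forces $R_2=0$. Hence $\mathcal C$ is not a rectangle.
\end{remark}

\section{Adaptation Gain for the MA/DBC with Weak Memory}\label{sec:bc}

Let $h$ be the binary entropy function, and write $a*b=a(1-b)+(1-a)b$.

\begin{theorem}\label{th:bc}
Let $q=2$ and fix $p,\gamma\in(0,1/2)$. Let $Z_3=0$, let $Z_2$ be memoryless Bernoulli$(\gamma)$, and let $Z_1$ be the stationary chain with
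\[
\Pr\{Z_{1,i}=1|Z_1^{i-1}\}=\begin{cases}p_0=p-\epsilon p,&Z_{1,i-2}=0,\\ \alpha=p+\epsilon(1-p),&Z_{1,i-2}=1.\end{cases}
\]
For every sufficiently small $\epsilon>0$, the point with zero uplink rates and downlink rates
\[
R_{31}^*=h(\alpha)-\bar H(Z_1),\qquad R_{32}^*=\log2-h(\alpha*\gamma)
\]
lies in the capacity region but not in the non-adaptive capacity region.
\end{theorem}

At $\epsilon=0$, adaptation is useless by \cite[Theorem 2]{Song}. Below we assume $\alpha<1/2$.

\subsection{Achievability}

User 2 sends zeros, and user 1 sends $X_{1,i}=\tilde Y_{1,i-1}$. User 3 then knows $Z_{1,i-2}$ before time $i$. It sends zeros in two preliminary channel uses, so that users 1 and 3 both learn two initial noise letters. We condition on these letters.

Choose $\beta\in(0,1/2)$ with $\beta*p_0=\alpha$. Draw independent random codebooks $U^n(w_{32})$ and $T^n(w_{31})$, with independent Bernoulli$(1/2)$ and Bernoulli$(\beta)$ letters, respectively. User 3 sends
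\[
X_{3,i}=U_i+T_i\,\mathbf 1\{Z_{1,i-2}=0\}.
\]
Put $N_i=T_i\mathbf 1\{Z_{1,i-2}=0\}+Z_{1,i}$. Given $(T^{i-1},Z_1^{i-1})$, this bit is Bernoulli$(\alpha)$ in either noise state. Thus $N^n$ is memoryless Bernoulli$(\alpha)$, and it is independent of the first codebook. Users 1 and 2 see $U^n$ through binary symmetric channels with crossover probabilities $\alpha$ and $\alpha*\gamma$. Both can decode $W_{32}$ if $R_{32}<R_{32}^*$, after which user 1 knows $N^n$.

For fixed $T^n$, the map $Z_1^n\mapsto N^n$ is a bijection. The normalized information density between $T^n$ and $N^n$ is therefore
\[
\frac1n\log\frac{P(N^n|T^n)}{P(N^n)}=\frac1n\log P(Z_1^n)-\frac1n\log P(N^n),
\]
which tends to $R_{31}^*$ in probability. By Shannon's random coding bound \cite{Shannon57}, threshold decoding has vanishing error probability at every rate below this limit. \done

\subsection{Converse for Non-Adaptive Codes}

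Mrs.\ Gerber's lemma \cite{Wyner} rests on the convexity of $\varphi(v)=h(\gamma*h^{-1}(v))$ on $[0,\log2]$. We need the convexity to be strict. With $x=1-2h^{-1}(v)$ and $a=1-2\gamma$, we have $\varphi'(v)=a\operatorname{artanh}(ax)/\operatorname{artanh}(x)$. This is strictly decreasing in $x$, because the ratios $a^{2k+1}$ of the power series coefficients are strictly decreasing. So $\varphi$ is strictly convex. With $\tau=\varphi'(h(\alpha))>0$, the function
\[
\Phi(r)=h(r*\gamma)-h(\alpha*\gamma)-\tau\,[h(r)-h(\alpha)]
\]
is therefore nonnegative on $[0,1]$ and vanishes only at $\alpha$ and $1-\alpha$.

Let $\pi$ be a law for three bits $Y^3$, and let $\hat Y^3$ be obtained by adding independent Bernoulli$(\gamma)$ noise. Put $\rho_i=\Pr\{Y_i=1|Y^{i-1}\}$, and define
\begin{align*}
\Psi(\pi)&=H(\hat Y^3)-\tau H(Y^3)-3\,[h(\alpha*\gamma)-\tau h(\alpha)]\\
&=\sum_{i=1}^3\big[I(\hat Y_i;Y^{i-1}|\hat Y^{i-1})+\E\Phi(\rho_i)\big]\ge0.
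\end{align*}
Suppose $\Psi(\pi)=0$. Then every $\rho_i$ takes values in $\{\alpha,1-\alpha\}$, so $(Y^3,\hat Y^3)$ has full support. The vanishing mutual informations now force $\rho_i*\gamma$, and hence $\rho_i$, to be constant. Thus $\pi$ is a product law with each parameter equal to $\alpha$ or $1-\alpha$.

We show that a non-adaptive sender cannot produce such a law. Let $(Z,Z')$ have the law of $(Z_{1,i},Z_{1,i+2})$ given $Z_{1,i-2}=z$. Let $\mathcal K$ be the convex hull of the eight laws of $(x+Z,x'+Z')$, for $x,x',z\in\{0,1\}$. Regarded as real variables, $Z$ and $Z'$ have means within $\epsilon$ of $p$ and covariance $\epsilon p(1-p)+O(\epsilon^2)$. Put
\[
c=p-\epsilon-\frac{\epsilon}{1-2p},
\]
and consider the linear functional $\E[(Y-c)(Y'-c)]$ of the law of two bits $(Y,Y')$. On the eight laws, its value is
\[
\begin{cases}
\epsilon p(1-p)+O(\epsilon^2),&x=x'=0,\\
\text{at least }\tfrac34\epsilon-O(\epsilon^2),&x\ne x',\\
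(1-2p)^2+O(\epsilon),&x=x'=1.
\end{cases}
\]
On two independent Bernoulli$(\alpha)$ bits, its value is $(\alpha-c)^2=O(\epsilon^2)$. For small $\epsilon$, this product law is therefore outside $\mathcal K$. Since $\mathcal K$ is invariant under flipping either bit, so are the other three product laws with parameters in $\{\alpha,1-\alpha\}$. By compactness, there is $\psi>0$ such that $\Psi(\pi)\ge\psi$ whenever the first and third bits of $\pi$ have their joint law in $\mathcal K$.

Now take a non-adaptive code, and write $Y=\tilde Y_1$ and $\hat Y=\tilde Y_2$. The uplink messages are independent of all downlink variables, so Fano's inequality gives
\[
nR_{31}\le H(Y^n|W_{32})-H(Z_1^n)+o(n),\qquad nR_{32}\le n\log2-H(\hat Y^n|W_{32})+o(n).
\]
Divide time into blocks of three, discarding at most two letters at a cost of $O(1)$. Given $(W_{31},W_{32},Z_1^{3l})$, the inputs are fixed, so the law of $(Y_{3l+1},Y_{3l+3})$ lies in $\mathcal K$. By convexity, the same holds given $(W_{32},Y^{3l})$. Since $Z_2$ is memoryless and independent of $(W_{32},Y^n)$,
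\[
H(\hat Y_{3l+1}^{3l+3}|W_{32},\hat Y^{3l})\ge H(\hat Y_{3l+1}^{3l+3}|W_{32},Y^{3l}).
\]
Applying $\Psi\ge\psi$ in each block gives
\[
H(\hat Y^n|W_{32})-\tau H(Y^n|W_{32})\ge n\,[h(\alpha*\gamma)-\tau h(\alpha)+\psi/3]-O(1).
\]
Hence
\[
\tau R_{31}+R_{32}\le\tau R_{31}^*+R_{32}^*-\psi/3.
\]
This linear bound passes to the closed convex hull and excludes the stated point. \done

\begin{remark}
In the 2TWC, non-adaptive uniform inputs already give the best possible output law, so adaptation could only help by reducing the effective noise. In the MA/DBC, the private layer calls for a particular biased memoryless output law. Exact knowledge of the past noise lets user 3 produce that law at no entropy cost.
\end{remark}

\section{Conclusion}\label{sec:end}

For the additive 2TWC with positive Markov noise of a fixed order, adaptation is useless on a neighborhood of an uncoupled kernel exactly when that kernel has no invisible letter. The phenomenon found in \cite{Song} therefore holds on an open set of noise laws. For the binary MA/DBC with a noiseless uplink, it can fail under arbitrarily weak downlink memory. Two questions remain. We have located the exact onset of the 2TWC gain only for dependence at lag one, and the neighborhoods in Theorem~\ref{th:sharp} depend on the kernel and its order. We also do not know whether the instability in Theorem~\ref{th:bc} persists for a fixed uplink noise of full support.

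\end{document}
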